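# Three Moments of Defense: What GRASP scores reveal about structural sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

GRASP (Misra et al., 2026) ranks arguments by the equilibrium of an attack–defense iteration. Its scores are interpreted as a measure of *structural sufficiency*, the property that every attacker of an argument is itself attacked. We determine how much of this information the equilibrium contains. Suppose an auditor knows an argument's score, total attack and total defense exactly, as functions of the parameters. We prove that the auditor can recover the number of attackers and the first three moments of the number of rebuttals per attacker, and no further additive statistic of these counts. Any two rebuttal distributions can be approximated arbitrarily well by a pair of arguments that tie at every parameter value. In particular, an argument with no unanswered attacker can be indistinguishable from one with 99% of its attackers unanswered, already on unweighted trees of depth three. The loss can be avoided with one score per argument: for an arbitrarily small deformation of the update, the equilibrium ties are exactly those of color refinement.

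## 1 Introduction

Misra, Orvieto, Abebe and Cevher [1] propose to judge a debate by collecting pairwise attack scores and aggregating them with an operator called GRASP. They also name the property that the result should reflect. An argument is *structurally sufficient* if none of its attackers goes unanswered. They present GRASP as a graded analogue of this property, and support that reading with tests on synthetic graphs.

A graded score need not put every sufficient argument above every insufficient one, since a hundred answered objections may outweigh a single unanswered one. A bad ranking at one parameter setting might also be cured by tuning. We therefore test a much weaker requirement.

> **Research question.** If an auditor may run GRASP at every parameter value and process the resulting equilibria in any way, what can be learned about how an argument's attackers have been answered?

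The answer is three moments. Attack-only propagation reveals the mean number of rebuttals per attacker, and GRASP's defense term adds the second and third moments. Whether some attacker has *no* rebuttal cannot be recovered.

**Contributions.**

- We prove a **three-moment theorem**. Recovery of three moments holds on all weighted graphs, including cyclic ones. The matching impossibility holds on unweighted trees of depth three (§3).
- We show that **structural sufficiency is not identifiable** from GRASP equilibria, and neither is any nontrivial approximation to the fraction of unanswered attackers. Twelve extra arguments suffice to hide the status of any sufficient argument (§4).
- We give a **deformation of GRASP** whose equilibrium, at one fixed parameter setting, separates all arguments that color refinement separates (§5).

Appendix A discusses earlier work, and Appendix B contains the proofs.

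## 2 GRASP and the Record of an Argument

### 2.1 Background: The GRASP Update

A *debate* is a finite set of arguments with a matrix $W\in[0,1]^{n\times n}$, where $W_{ij}$ is the weight of the attack from $i$ on $j$. It is *unweighted* if all entries are $0$ or $1$. We write $A=W^\top$. Given a defense matrix $D$ and parameters $\alpha,\beta\ge0$, the operator of [1] is

$$G(s)_j=\frac{1+\beta y_j}{1+\alpha x_j},\qquad x=As,\qquad y=D^\top s. \tag{1}$$

GRASP iterates $s\mapsto(1-\gamma)s+\gamma G(s)$ from $s=\mathbf 1$, with damping $\gamma\in(0,1]$. Unless stated otherwise we use its default $D=W^2$.

A *walk defense* is any finite sum $D=\sum_{i\ge1}q_iW^{2i}$ with $q_i\ge0$. This class includes the alternatives $W^4$ and $W^2+\frac12W^4$ tested in [1], and the attack-only choice $D=0$.

From now on $s,x,y$ denote equilibrium values. On every debate they are analytic in $(\alpha,\beta)$ near the origin. On acyclic debates they are rational functions, and the iteration converges to them for all $\alpha,\beta\ge0$ and all $\gamma$ (Appendix B.1).

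### 2.2 Records

**Definition 2.1.** The *record* of an argument $a$ is the pair $(x_a,y_a)$ of its total attack and total defense, as functions of $(\alpha,\beta)$ near the origin. Two arguments, possibly in different debates, are *indistinguishable* if they have the same record.

The record determines the score by (1). Indistinguishable arguments in acyclic debates therefore tie for every $(\alpha,\beta,\gamma)$. When they lie in the same debate, they also tie after any global rescaling of $W$ or $D$, because this only rescales $\alpha$ and $\beta$.

### 2.3 Rebuttal Profiles

Let $d=A\mathbf 1$, so that in an unweighted debate $d_i$ counts the attackers of $i$. The *rebuttal profile* of $a$ and its moments are

$$\rho_a=\sum_iW_{ia}\,\delta_{d_i},\qquad M_\ell(a)=\sum_iW_{ia}\,d_i^{\,\ell}\qquad(0^0=1).$$

In an unweighted debate, $\rho_a(m)$ is the number of attackers of $a$ that have been rebutted exactly $m$ times. If $a$ is attacked, its *rebuttal distribution* is $\mu_a=\rho_a/M_0(a)$. The criterion of [1] becomes

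$$a\text{ is structurally sufficient}\iff\rho_a(0)=0 .$$

A *tree* is a finite unweighted rooted tree with every attack directed toward the root. Its *depth* is the number of edges on a longest directed path. We write $\mathbb N=\{0,1,2,\dots\}$.

## 3 The Three-Moment Theorem

**Theorem 3.1.**

1. *In every debate, the record of $a$ determines $M_0(a),M_1(a),M_2(a)$ and $M_3(a)$.*
2. *Let $\mu,\nu$ be finitely supported distributions on $\mathbb N$ with rational probabilities and the same first three moments, and let $\varepsilon>0$. There are trees of depth at most three whose roots $a,b$ are indistinguishable and satisfy*
$$\mu_a=(1-\eta)\mu+\eta\pi,\qquad \mu_b=(1-\eta)\nu+\eta\pi$$
*for some $\eta\in[0,\varepsilon]$ and some distribution $\pi$ on $\{1,2,\dots\}$. The same roots are indistinguishable under every walk defense.*

The perturbation $\pi$ is the same on both sides, so it cancels when additive statistics are compared. This gives an exact classification.

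**Corollary 3.2.** *Let $f:\mathbb N\to\mathbb R$. On unweighted debates, the statistic $\sum_{i\text{ attacks }a}f(d_i)$ is determined by the record of $a$ if and only if $f$ is a polynomial of degree at most three.*

For example, there is no $k\ge1$ for which the record determines how many attackers have at least $k$ rebuttals. The next result isolates the contribution of two-step defense.

**Proposition 3.3.** *Under a walk defense with $q_1=0$, such as $D=0$ or $D=W^4$, the record determines $M_0$ and $M_1$. Any two finitely supported profiles $\mathbb N\to\mathbb N$ with the same $M_0$ and $M_1$ belong to a pair of indistinguishable arguments.*

| Defense matrix | Functions $f$ for which the record determines $\sum f(d_i)$ |
|---|---|
| $D=0$ or $D=W^4$ | exactly the polynomials of degree $\le1$ |
| $D=W^2$ | exactly the polynomials of degree $\le3$ |
| any walk defense | at most the polynomials of degree $\le3$ |

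*Table 1: By this measure, the default of [1] is optimal among walk defenses.*

## 4 Structural Sufficiency Is Not Identifiable

### 4.1 Any Two Distributions Can Be Confused

A small fraction of heavily rebutted attackers can offset any discrepancy in three moments. The moment condition therefore disappears if the two distributions may be perturbed separately.

**Corollary 4.1.** *Let $\mu,\nu$ be any distributions on $\mathbb N$, and let $\varepsilon>0$. There are trees of depth at most three whose roots $a,b$ are indistinguishable under every walk defense and satisfy*

$$\|\mu_a-\mu\|_1\le\varepsilon,\qquad\|\mu_b-\nu\|_1\le\varepsilon .$$

*If $\mu(0)=0$, then $a$ can be chosen structurally sufficient.*

Take $\mu=\delta_{100}$, $\nu=\delta_0$ and $\varepsilon=0.01$. Every attacker of $a$ is answered, and at least 99% of them are answered a hundred times. At least 99% of the attackers of $b$ are never answered. Yet $a$ and $b$ tie at all parameter values.

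Letting $\varepsilon\to0$ shows that any estimate of the unanswered fraction from the record has worst-case error at least $1/2$. The constant guess $1/2$ achieves this error.

### 4.2 Case Study: An Explicit Pair

Let $T_{m,k}$ be the tree whose root has $m\ge1$ attackers, each of which has $k\ge0$ unattacked attackers. Let $\bullet$ be a single unattacked argument. Give $a$ and $b$ the following 64 attackers each:

$$\begin{aligned}a:&\quad20\,T_{1,3}+20\,T_{3,1}+20\,T_{3,2}+4\,T_{5,0},\\ b:&\quad30\,T_{2,2}+10\,T_{2,3}+5\,T_{4,0}+15\,T_{4,1}+4\,\bullet .\end{aligned}\tag{2}$$

Then $a$ is structurally sufficient and $b$ is not. They are indistinguishable by Lemma B.5. As a check, at the setting $(\alpha,\beta)=(1,0.6)$ of [1], both have total attack $1708/15$, total defense $75$ and score $690/1723$.

Weights compress this example and let us place it inside other debates, including cyclic ones.

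**Proposition 4.2.** *Let $r$ be a structurally sufficient argument in any debate. The debate has two extensions by the same twelve arguments, differing only in the attacks on $r$, such that:*

- *$r$ is structurally sufficient in the first extension and not in the second;*
- *for all $\alpha,\beta\ge0$, the two operators have the same nonnegative fixed points.*

Starting from a single argument gives two acyclic debates on thirteen arguments whose entire score vectors always agree. Access to the other arguments' scores therefore does not restore identifiability.

### 4.3 Interpretation

The iteration does compute the missing information on its way to equilibrium. For $\beta=0$ and $\gamma=1$, the second iterate is

$$s_a^{(2)}=\Big(1+\alpha\sum_m\frac{\rho_a(m)}{1+\alpha m}\Big)^{-1}.$$

The functions $1/(1+\alpha m)$ are linearly independent, so this function of $\alpha$ determines all of $\rho_a$. On the trees (2), the third iterate is already the equilibrium. Thus the second step distinguishes $a$ from $b$, and the third erases the distinction.

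The same formula shows that depth three is optimal. On trees of depth at most two, the second iterate is the equilibrium and $\rho_a$ determines the tree.

## 5 Restoring Identifiability

For $p>0$ define

$$G_p(s)_j=\left(\frac{1+p\beta\,(A^2s)_j}{1+\alpha\,(As)_j}\right)^{p},$$

so that $G_1=G$. A partition of the arguments is *equitable* if $\sum_{i\in C}W_{ia}=\sum_{i\in C}W_{ib}$ for every class $C$ whenever $a$ and $b$ share a class. Color refinement computes the coarsest equitable partition.

**Theorem 5.1.** *For all but countably many $p>0$, the following holds simultaneously for all rational $\alpha>0$ and $\beta\ge0$ and all debates with rational weights.*

1. *At every positive fixed point $s$ of $G_p$, the partition by score is equitable. In particular, $s_a=s_b$ implies $\rho_a=\rho_b$, so a sufficient argument never ties with an insufficient one.*
2. *If $s$ is the limit of the damped iteration from $\mathbf 1$, the partition by score is the color refinement partition.*

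*Moreover, let $0<p<1$. The undamped iteration from $\mathbf 1$ converges whenever $\alpha\|W\|_1\le\frac14$ and $\beta\|D\|_1\le\frac14$, which is the range of [1, Theorem 3.1]. If $\beta=0$, it converges on every debate for every $\alpha$.*

Here $\|\cdot\|_1$ is the maximum column sum. The exponent can be chosen arbitrarily close to $1$ and does not depend on the debate. Taking disjoint unions extends the conclusion to arguments in different debates, so a single score determines the whole rebuttal profile.

## 6 Conclusion and Discussion

GRASP's defense term adds a precise amount of additive information about rebuttal counts: two moments beyond the mean. Structural sufficiency lies outside what the equilibrium retains, so neither tuning nor a learned readout can recover it in general. Since sufficiency is easy to check on the graph, an audit that depends on it should report it alongside the scores.

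**Limitations and Future Work.** Our constructions are worst-case and say nothing about how often near-ties arise in graphs produced by language models. They do not cover the variant $D=W^\top$ of [1]. We do not know whether $\eta$ can always be zero in Theorem 3.1. The score alone determines $M_0,M_1,M_2$ on all debates, and $M_3$ at depth at most three (Lemma B.3). Whether it always determines $M_3$ is open. Theorem 5.1 concerns exact values and gives neither an explicit exponent nor a lower bound on score gaps.

---

# Appendix

## A Related Work

**Defense in ranking semantics.** Defense by counter-attack is central to Dung's theory [2], and the case $\beta=0$ of (1) is the h-categorizer of Besnard and Hunter [3]. Amgoud and Ben-Naim [4] formulated postulates on how rebuttals should be spread among attackers, and Bonzon et al. [5] tested many semantics against such postulates. The graded defense of Grossi and Modgil [6] counts the attackers that lack a prescribed number of rebuttals. With all arguments available as defenders, these counts are the cumulative sums of our profile. A violated postulate shows that a semantics orders some pair incorrectly. Our results show that the information needed to order the pair is absent.

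**Cospectral trees and equal power sums.** On a tree $T$ with root $a$, setting $\beta=0$ and $\alpha=-z^{-2}$ turns the score into $z\,\phi(T-a,z)/\phi(T,z)$, where $\phi$ is the characteristic polynomial of the undirected graph [8]. Attack-only ties are thus a form of the cospectrality studied by Schwenk [7], and we regard Proposition 3.3 as a baseline. The defense term requires further cancellations, which determine the threshold of three moments. Matching moments through a multiple zero of a generating polynomial is classical in the Prouhet–Tarry–Escott problem [9]. Boldi et al. [10] study structurally forced ties in PageRank.

**Expressivity of message passing.** Khalife and Basu [11] show that a network with piecewise polynomial activations confuses some pair of depth-two trees, chosen in terms of the network and the number of iterations. GRASP has no such obstruction at depth two when its parameters vary (§4.3), and each of our pairs defeats all parameter values at once.

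On the positive side, one-dimensional networks match color refinement with generic weights [12, 13], and with rational weights under Schanuel's conjecture [14]. From this literature we take the idea of making distinct values linearly independent over $\mathbb Q$. Those results concern finitely many layers, whereas Theorem 5.1 concerns equilibria, including those of cyclic graphs. Its transcendence input is due entirely to Bays, Kirby and Wilkie [15].

**Positioning.** The theorem of [1] concerns convergence, and nothing here contradicts it. To our knowledge, the information contained in GRASP equilibria has not been characterized before.

## B Proofs

### B.1 Preliminaries

Write $\odot$ for the entrywise product and $d^\ell$ for entrywise powers. The equilibrium equation is

$$s=\mathbf 1-\alpha\,s\odot As+\beta D^\top s. \tag{3}$$

At $\alpha=\beta=0$, the derivative in $s$ of the difference of the two sides is the identity. The implicit function theorem gives a unique analytic solution near the origin with $s(0,0)=\mathbf 1$.

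By [1, Theorem 3.1], if $\alpha\|W\|_1\le\frac14$ and $\beta\|D\|_1\le\frac14$, then $G$ maps $[0,2]^n$ into itself and is a contraction there in the maximum norm. The analytic solution is therefore the limit of the iteration for small $\alpha,\beta\ge0$.

On an acyclic debate, $G(s)_j$ depends only on arguments that precede $j$ in a topological order. A sequence satisfying $u_{t+1}=(1-\gamma)u_t+\gamma g_t$ with $g_t\to g$ converges to $g$. Induction along the order shows that the iteration converges for all parameters, to a rational function of $(\alpha,\beta)$.

For a finitely supported signed measure $\theta$ on $\mathbb N$, write $M_\ell(\theta)=\sum_mm^\ell\theta(m)$ and $\|\theta\|=\sum_m|\theta(m)|$. We repeatedly use the following fact: a polynomial $\sum_mc_mu^m$ is divisible by $(1-u)^h$ if and only if $\sum_mc_mf(m)=0$ for every polynomial $f$ of degree less than $h$. It follows by differentiating at $u=1$.

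The next result is needed only for Theorem 5.1.

**Theorem B.1** (Bays–Kirby–Wilkie [15, Theorem 1.1]). *For all but countably many real $p$, the following holds. If $h_1,\dots,h_r$ are multiplicatively independent positive reals, then $\mathbb Q(p,h_1,\dots,h_r,h_1^p,\dots,h_r^p)$ has transcendence degree at least $r$ over $\mathbb Q(p)$.*

### B.2 Recovering Three Moments

Let $s_{[ij]}$, $x_{[ij]}$ and $y_{[ij]}$ denote the vectors of Taylor coefficients of $\alpha^i\beta^j$. As vectors indexed by arguments, the moments are $M_\ell=A(d^\ell)$.

**Lemma B.2 (Recovery).** *In every debate,*

$$M_0=x_{[00]},\qquad M_1=-x_{[10]},\qquad M_2=x_{[20]}-x_{[01]},$$
$$M_3=-x_{[30]}+2x_{[11]}+4y_{[01]}-y_{[20]}.$$

*Proof.* Comparing coefficients in (3) gives

$$\begin{aligned}
s_{[10]}&=-d,\qquad s_{[20]}=d^2+Ad,\qquad s_{[01]}=Ad,\\
s_{[30]}&=-\big(d^3+2\,d\odot Ad+A(d^2)+A^2d\big),\\
s_{[11]}&=-\big(d\odot Ad+2A^2d\big).
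\end{aligned}\tag{4}$$

Since $x=As$, we get $x_{[00]}=M_0$, $x_{[10]}=-M_1$, $x_{[20]}=M_2+A^2d$ and $x_{[01]}=A^2d$. This proves the first three identities. Using also $y=A^2s$, we get

$$\begin{aligned}
-x_{[30]}&=M_3+2A(d\odot Ad)+A^2(d^2)+A^3d,& 4y_{[01]}&=4A^3d,\\
2x_{[11]}&=-2A(d\odot Ad)-4A^3d,& -y_{[20]}&=-A^2(d^2)-A^3d .
\end{aligned}$$

These four expressions sum to $M_3$. ∎

**Lemma B.3 (Scores alone).** *The function $s_a$ determines $M_0(a),M_1(a),M_2(a)$. If $a,b$ are roots of trees of depth at most three and $s_a=s_b$ as functions, then $a$ and $b$ are indistinguishable.*

*Proof.* By (4), the $a$-coordinates of $s_{[10]},s_{[01]},s_{[11]},s_{[30]}$ successively determine those of $M_0$, $M_1$, $A^2d$ and $M_2$.

At depth at most three, $y_a\in\mathbb Q(\alpha)$ and $x_a=x_a'+\beta x_a''$ with $x_a',x_a''\in\mathbb Q(\alpha)$. Put $z_a=\alpha x_a''/(1+\alpha x_a')$, and likewise for $b$. Setting $\beta=0$ in $s_a=s_b$ gives $x_a'=x_b'$. Hence

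$$(1+\beta y_a)(1+\beta z_b)=(1+\beta y_b)(1+\beta z_a),$$

so $\{y_a,z_b\}=\{y_b,z_a\}$ as multisets. Either the records agree, or $y_a=z_a$ and $y_b=z_b$. In the second case $y_a$ and $y_b$ vanish at $\alpha=0$, so no path of length two ends at either root. All four functions are then zero, and the records again agree. ∎

### B.3 Null Combinations

For a tree $T$, let $s(T)$ and $x(T)$ be the score and total attack of its root, and let $\deg T$ be the root's number of attackers. A *combination* is a finite formal sum $F=\sum_Tc_TT$ of isomorphism types of trees of depth at most two, with rational coefficients. Extend $s$ and $x$ linearly, and put

$$\partial F=\sum_Tc_T\,\delta_{\deg T},\qquad\|F\|=\sum_T|c_T| .$$

Note that $\|\partial F\|\le\|F\|$. Call $F$ *null* if $s(F)=x(F)=0$ identically in $(\alpha,\beta)$.

**Lemma B.4 (Realization).** *Let $F_a,F_b$ have nonnegative coefficients with common denominator $N$, and suppose that $F_a-F_b$ is null. Then there are trees of depth at most three whose roots $a,b$ have profiles $N\partial F_a$ and $N\partial F_b$ and are indistinguishable under every walk defense.*

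*Proof.* Let the attackers of $a$ be the roots of disjoint trees, with multiplicities given by $NF_a$. Construct $b$ in the same way from $F_b$. For $D=W^2$ we have $y=Ax$, so the record of $a$ is $(Ns(F_a),Nx(F_a))$. This equals the record of $b$.

On these trees $W^4=0$, so any walk defense equals $q_1W^2$. This only replaces $\beta$ by $q_1\beta$ and multiplies the total defense by $q_1$. ∎

Applying Lemmas B.4 and B.2 to the positive and negative parts of a null combination $F$ gives

$$M_\ell(\partial F)=0\qquad(0\le\ell\le3). \tag{5}$$

Put $\sigma_k=1/(1+\alpha k)$. The root of $T_{m,k}$ has $m$ attackers of score $\sigma_k$, and its total defense is $mk$. Therefore

$$x(T_{m,k})=m\sigma_k,\qquad s(T_{m,k})=\frac{1+\beta mk}{1+\alpha m\sigma_k}=(1+\beta mk)(1-\alpha m\,\sigma_{m+k}). \tag{6}$$

The poles depend only on $k$ and on $m+k$, which is what permits cancellation. For a polynomial $E(u,v)=\sum_{m\ge1,\,k\ge0}e_{m,k}u^mv^k$ with rational coefficients, define

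$$F_E=\sum_{m,k}\frac{e_{m,k}}m\,(T_{m,k}-\bullet).$$

Since $s(\bullet)=1$ and $x(\bullet)=0$, equation (6) gives

$$x(F_E)=\sum_{m,k}e_{m,k}\,\sigma_k,\qquad s(F_E)=\sum_{m,k}e_{m,k}\big(\beta k-\alpha\sigma_{m+k}-\alpha\beta\,mk\,\sigma_{m+k}\big). \tag{7}$$

**Lemma B.5 (Cancellation).** *If $(1-u)(v-u)^3$ divides $E$, then $F_E$ is null. In particular, the arguments in (2) are indistinguishable.*

*Proof.* Since $E(1,v)=0$, we have $\sum_me_{m,k}=0$ for every $k$. This cancels $x(F_E)$ and the terms $\beta k$ in (7).

The polynomial $(v-u)^3$ is homogeneous, so it divides every homogeneous component of $E$. Set $v=1$ in the component of degree $\lambda$. Then $\sum_me_{m,\lambda-m}u^m$ is divisible by $(1-u)^3$, so $\sum_me_{m,\lambda-m}f(m)=0$ whenever $\deg f\le2$. The choices $f(m)=1$ and $f(m)=m(\lambda-m)$ cancel the remaining terms.

For $E=20u(1-u)(v-u)^3$, expanding shows that $F_E$ is the first line of (2) minus the second. Lemma B.4 then applies. ∎

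### B.4 Realizing Four Matching Moments

**Lemma B.6 (Averaging).** *Let $\theta$ be a finitely supported rational signed measure on $\mathbb N$ with $M_\ell(\theta)=0$ for $0\le\ell\le4$. For every $\xi>0$ there is a null $F$ with $\partial F=\theta$ and $\|F\|\le\|\theta\|+\xi$.*

*Proof.* The coefficients $m\theta(m)$ annihilate all polynomials of degree at most three. Hence

$$\sum_mm\,\theta(m)\,u^m=(1-u)^4\psi(u)$$

for some $\psi\in\mathbb Q[u]$ with $\psi(0)=0$. For an integer $L\ge4$, put

$$E_0=(1-u)(v-u)^3\psi(u),\qquad E=E_0\cdot\frac{1+v+\dots+v^{L-1}}L .$$

By Lemma B.5, $F_E$ is null. Setting $v=1$ gives $\sum_ke_{m,k}=m\theta(m)$, so $\partial F_E(m)=\theta(m)$ for $m\ge1$. The coefficient of $\bullet$ is $-\sum_{m\ge1}\theta(m)=\theta(0)$. Thus $\partial F_E=\theta$.

The polynomial $E_0$ has degree at most three in $v$. It follows that $e_{m,k}=m\theta(m)/L$ for $3\le k\le L-1$. Every other nonzero coefficient has $k\in\{0,1,2,L,L+1,L+2\}$. For each of these six values, $\sum_m|e_{m,k}|\le C/L$, where $C$ is the sum of the absolute values of the coefficients of $E_0$. Therefore

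$$\|F_E\|\le|\theta(0)|+\frac{L-3}L\sum_{m\ge1}|\theta(m)|+\frac{6C}L\le\|\theta\|+\frac{6C}L .$$

Take $L$ large. ∎

### B.5 Erasing the Fourth Moment

The combinations of Lemma B.5 all have vanishing fourth moment. To change it, we use one tree whose attackers are not all alike.

**Lemma B.7 (Fourth moment).** *For every $t\in\mathbb Q$ and $\xi>0$ there is a null $Z$ with $M_4(\partial Z)=t$ and $\|Z\|\le\xi$.*

*Proof.* Let the root of $U$ have five attackers. Four are unattacked, and the fifth has three unattacked attackers. Then $x(U)=4+\sigma_3$, the total defense is $3$, and

$$s(U)=\frac{(1+3\beta)(1+3\alpha)}{(1+2\alpha)(1+6\alpha)}=(1+3\beta)\Big(1-\frac\alpha2(\sigma_2+9\sigma_6)\Big).$$

Consider

$$E_*=3uv-2u^2-8uv^2+8u^2v+2u^3v^3+8u^4v^2-11u^5v+10u^6 .$$

Its coefficients have the following sums.

- For $k=0,1,2,3$, the sums $\sum_me_{m,k}$ are $8,0,0,2$.
- For $\lambda=2,3,6$, the sums $\sum_{m+k=\lambda}e_{m,k}$ are $1,0,9$.
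- For $\lambda=2,3,6$, the sums $\sum_{m+k=\lambda}mk\,e_{m,k}$ are $3,0,27$.

Substituting in (7) gives

$$x(F_{E_*})=8+2\sigma_3=2x(U),\qquad s(F_{E_*})=6\beta-\alpha(1+3\beta)(\sigma_2+9\sigma_6)=2\big(s(U)-1\big).$$

Thus $Z_1=F_{E_*}-2(U-\bullet)$ is null. Its fourth moment is

$$\sum_{m,k}m^3e_{m,k}-2\cdot5^4=(-5+48+54+512-1375+2160)-1250=144 .$$

We now amplify this moment without increasing the norm. Define $T^{(L)}$ recursively by replacing each subtree $S$ attacking the root of $T$ by $L$ copies of $S^{(L)}$. Induction on depth, using (1) and $y=Ax$, gives

$$s(T^{(L)})(\alpha,\beta)=s(T)(L\alpha,L^2\beta),\qquad x(T^{(L)})(\alpha,\beta)=L\,x(T)(L\alpha,L^2\beta).$$

Applying this operation to every tree of $Z_1$ yields a null combination $Z_L$ with $\|Z_L\|\le\|Z_1\|$. All root degrees are multiplied by $L$, so $M_4(\partial Z_L)=144L^4$. Take $Z=tZ_L/(144L^4)$ with $L$ large. ∎

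### B.6 Proof of Theorem 3.1

**Proof sketch.** We remove the fourth moment of $\mu-\nu$ with a null combination of negligible norm, and realize the remainder by averaging. The total norm barely exceeds $\|\mu-\nu\|$, which forces the common perturbation to be small.

*Proof.* Part 1 is Lemma B.2. For part 2, put $\theta=\mu-\nu$ and $\xi=\varepsilon/2$.

By Lemma B.7 there is a null $Z$ with $M_4(\partial Z)=M_4(\theta)$ and $\|Z\|\le\xi$. By (5) and the hypothesis on $\mu$ and $\nu$, the measure $\theta-\partial Z$ has vanishing moments of orders $0,\dots,4$. Its norm is at most $\|\theta\|+\xi$. Apply Lemma B.6 to it and add $Z$. We obtain a null $F$ with

$$\partial F=\theta,\qquad\|F\|\le\|\theta\|+3\xi .$$

Split $F=F^+-F^-$ and $\theta=\theta^+-\theta^-$ into positive and negative parts. Let $\kappa=\min(\partial F^+,\partial F^-)$, taken pointwise. Then $\partial F^\pm=\theta^\pm+\kappa$, and so

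$$2\|\kappa\|=\|F\|-\|\theta\|\le3\xi .$$

The only tree of root degree zero is $\bullet$, and it occurs in at most one of $F^+$ and $F^-$. Hence $\kappa(0)=0$.

Write $T_{0,0}=\bullet$ and put $H=\sum_m\min(\mu(m),\nu(m))\,T_{m,0}$. The combinations $F_a=F^++H$ and $F_b=F^-+H$ have null difference and satisfy

$$\partial F_a=\mu+\kappa,\qquad\partial F_b=\nu+\kappa .$$

Lemma B.4 gives the required roots, with $\eta=\|\kappa\|/(1+\|\kappa\|)\le\varepsilon$ and $\pi=\kappa/\|\kappa\|$. If $\kappa=0$, any $\pi$ will do. ∎

### B.7 Proofs of the Consequences

*Proof of Corollary 3.2.* If $\deg f\le3$, the statistic is a linear combination of $M_0,\dots,M_3$. Conversely, suppose the record determines it. Fix $m\in\mathbb N$ and apply Theorem 3.1 with $\varepsilon=\frac12$ to

$$\mu=\tfrac18(\delta_m+6\delta_{m+2}+\delta_{m+4}),\qquad\nu=\tfrac12(\delta_{m+1}+\delta_{m+3}).$$

The resulting roots have equally many attackers, so $(1-\eta)\sum_jf(j)(\mu(j)-\nu(j))=0$. This says that the fourth difference of $f$ vanishes at $m$. Since $m$ is arbitrary, $f$ is a polynomial of degree at most three. ∎

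*Proof of Proposition 3.3.* The identities $M_0=x_{[00]}$ and $M_1=-x_{[10]}$ do not involve $D$.

For the second claim, choose an integer $L$ above the supports of both profiles. Realize an attacker with $m\ge1$ rebuttals by $T_{m,L-m}$, and one with no rebuttal by $\bullet$. The resulting trees have depth at most three, so $D=0$ on them. By (6) with $\beta=0$, an attacker with $m$ rebuttals has score $1-\alpha m\sigma_L$. Both roots therefore have record $(M_0-\alpha M_1\sigma_L,\,0)$. ∎

*Proof of Corollary 4.1.* By approximation, we may assume that $\mu$ and $\nu$ are rational and finitely supported, keeping $\mu(0)=0$ if this holds initially. Put $\theta=\mu-\nu$. Let $\tau$ be the signed measure on $\{L,2L,3L,4L\}$ that solves

$$\sum_{j=1}^4j^\ell\,\tau(jL)=L^{-\ell}M_\ell(\theta)\qquad(0\le\ell\le3).$$

The coefficient matrix is a fixed invertible Vandermonde matrix, and $M_0(\theta)=0$. Hence $\tau$ is rational, and its positive and negative parts have a common mass $h=O(1/L)$.

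The distributions $(\mu+\tau^-)/(1+h)$ and $(\nu+\tau^+)/(1+h)$ have the same first three moments. They tend to $\mu$ and $\nu$ in $\ell^1$ as $L\to\infty$. Apply Theorem 3.1 to them with a small enough tolerance. Neither $\tau$ nor $\pi$ puts mass at $0$, which proves the last claim. ∎

*Proof of Proposition 4.2.* Add an unattacked argument $c_0$. For $k=1,2,3$, add an argument $c_k$ attacked by $c_0$ with weight $k/5$. For each of the eight pairs $(m,k)$ in (2), add an argument $t_{m,k}$ attacked by $c_k$ with weight $m/5$.

Let $t_{m,k}$ stand for $T_{m,k}$ and $c_0$ for $\bullet$. In the first extension, these arguments attack $r$ with weights equal to the coefficients in the first line of (2), divided by $30$. In the second extension, use the second line. Then $r$ is sufficient in the first, and it has the unanswered attacker $c_0$ in the second.

Let $A'$ and $A''$ be the transposed attack matrices. They differ only in row $r$. At a nonnegative fixed point $s$ of either operator, $t_{m,k}$ has score $s(T_{m,k})$ and total attack $x(T_{m,k})/5$, both evaluated at $(\alpha/5,\beta/25)$.

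The difference of the two lines of (2) is null. The vanishing of its score gives $A's=A''s=:x$. The vanishing of its total attack gives $A'x=A''x$. The two operators therefore agree at $s$, so $s$ is fixed by both. ∎

### B.8 Proof of Theorem 5.1

*Proof.* Let $p>0$ be transcendental and satisfy the conclusion of Theorem B.1. This excludes only countably many values.

*Part 1.* Let $s$ be a positive fixed point, and put $x=As$, $y=A^2s$ and

$$g_j=s_j^{1/p}=\frac{1+p\beta y_j}{1+\alpha x_j}. \tag{8}$$

The multiplicative group generated by the $g_j$ is finitely generated and torsion-free, so it has a basis $h_1,\dots,h_r$, possibly empty. Put $z_i=h_i^p$. Every score $s_j$ is then a Laurent monomial in $z=(z_1,\dots,z_r)$.

Since the weights and parameters are rational, (8) shows that every $g_j$, and hence every $h_i$, lies in $\mathbb Q(p,z)$. Theorem B.1 now implies that $z_1,\dots,z_r$ are algebraically independent over $\mathbb Q(p)$. As $p$ is transcendental, $p,z_1,\dots,z_r$ are algebraically independent over $\mathbb Q$.

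Suppose $s_a=s_b$. By (8),

$$(1+p\beta y_a)(1+\alpha x_b)=(1+p\beta y_b)(1+\alpha x_a).$$

All coordinates of $x$ and $y$ lie in $\mathbb Q(z)$, over which $p$ is transcendental. Comparing the terms free of $p$ gives $x_a=x_b$.

Distinct scores are distinct Laurent monomials in $z$, so they are linearly independent over $\mathbb Q$. Grouping the equation $\sum_iW_{ia}s_i=\sum_iW_{ib}s_i$ by score shows that $a$ and $b$ receive the same total weight from each score class. The partition is therefore equitable. Summing over classes shows that $d$ is constant on each class, and hence $\rho_a=\rho_b$.

*Part 2.* Fix any equitable partition. The vectors that are constant on its classes form a subspace which contains $\mathbf 1$ and is preserved by $A$. All iterates, and so their limit, lie in this subspace. Thus every equitable partition refines the partition by score. The limit is a positive fixed point, so by part 1 the partition by score is itself equitable. It is therefore the coarsest one.

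*Convergence.* Let $0<p<1$. Under the stated bounds, the operator $G$ with parameters $(\alpha,p\beta)$ is a contraction on $[0,2]^n$ by [1, Theorem 3.1]. Its numerators and denominators lie in $[1,\frac32]$, so its coordinates lie in $[\frac23,\frac32]$. The map $w\mapsto w^p$ sends this interval into itself, with derivative at most $p(3/2)^{1-p}\le pe^{1-p}\le1$. Hence $G_p$ is also a contraction on $[0,2]^n$.

If $\beta=0$, use the coordinates $u=\log s$. The update becomes

$$u_j\mapsto-p\log\Big(1+\alpha\sum_iW_{ij}e^{u_i}\Big).$$

Each row of its Jacobian has absolute sum at most $p<1$, so it is a contraction on $\mathbb R^n$. In both cases Banach's fixed-point theorem gives convergence. ∎
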